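# A Short Sample-Path Proof of Asymptotic Optimality for Energy Allocation and Routing in Rechargeable Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Sinha, Shroff and Joo showed that a rechargeable sensor network attains nearly optimal long-run utility if each node tries to spend a fraction $1-\epsilon$ of its running average harvest and routing is optimized slot by slot. Their model has unlimited batteries, no interference, concave rate-power and utility functions, and harvests whose time averages converge to finite limits. We give a short, self-contained proof of their result in the same model. It rests on two deterministic facts. First, a node with positive mean harvest misses its spending target only finitely often. Second, the time average of any transmission plan, suitably scaled down, is a feasible decision for a single slot. The proof uses no queueing theory, conditioning or auxiliary multi-slot programs. With utilities normalized to vanish at zero, it improves the guaranteed fraction of the optimum from $(1-\epsilon)^3$ to $1-\epsilon$.**

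## I. Introduction

A sensor powered by sunlight or wind has to commit its energy before it knows how much more will arrive. In a multi-hop network these commitments interact, since a relay with an empty battery stalls the flows routed through it. It is therefore natural to ask how much utility is lost by not knowing the future. Chen, Sinha, Shroff and Joo [1] proved that, with unlimited batteries and convergent average harvests, the long-run loss can be made arbitrarily small by an online rule that they call Scheme-LB.

Several works are close to this result. In [3], Sharma et al. study one node with stationary ergodic harvests of known mean. They bound its throughput by Jensen's inequality, and observe that a spending target slightly below the mean is eventually always met. In [4], Ozel and Ulukus show for i.i.d. harvests that best-effort transmission suffers only finitely many energy shortages. In [5], Zlatanov et al. reduce networks with stationary ergodic harvests to networks with average power constraints. These results assume more about the harvests than [1] does, and we know of no proof of the theorem of [1] other than that of its authors. A journal version of [1] appeared as [2]. We have not seen its full text, so our comparisons refer to [1].

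In this paper, we reprove the main result of [1], which consists of its Propositions 3–5. Our contributions are as follows:

1) We replace the probabilistic analysis of the battery by one inequality. In [1], the battery is treated as an overloaded queue. Its divergence is converted into a limit of probabilities, then into a limit of averaged probabilities, and then into a utility bound by conditioning [1, Eqns. (10)–(14) and Appendix B]. We use only the fact that a node which misses its target has spent everything it ever harvested.
2) We derive all comparisons between optimization problems from one feasibility check. It replaces both the two auxiliary multi-slot programs of [1, Appendix A] and the separate proof of [1, Proposition 5].
3) We obtain a slightly stronger theorem. It holds on every sample path with finite mean harvests, zero means included, and gives the factor $1-\epsilon$ for utilities normalized to vanish at zero. The lower bound in expectation follows at once.

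The underlying ideas are not new. Time averaging and scaling both occur, separately, in [1], and our Proposition 1 is a sample-path form of the observations in [3], [4] for an estimated mean. What we add is the shorter argument. It invokes no result from these papers.

Section II gives the model and the scheme. Section III treats a single node, Section IV proves the theorem for the network, and Section V concludes. The two appendices are not needed for the proof. Appendix A treats $\epsilon=0$, and Appendix B explains how one inequality in [1] must be read when harvests are random.

## II. System Model

The network is a finite directed graph $(\mathcal N,\mathcal L)$ carrying finitely many flows. Flow $s$ has source $f_s$ and destination $d_s\ne f_s$. Time is slotted, and vector inequalities are componentwise. For any sequence $z$ we write

$$\langle z\rangle_T\triangleq\frac1T\sum_{t=1}^T z(t).$$

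Recall that if $z(t)$ converges, then $\langle z\rangle_T$ converges to the same limit.

Node $i$ harvests energy $r_i(t)\ge0$ in slot $t$. The only assumption on the replenishment profile is

$$\hat r_i(T)\triangleq\langle r_i\rangle_T\longrightarrow\bar r_i\in[0,\infty)\quad\text{for all } i. \tag{1}$$

Batteries are unlimited and initially empty. If node $i$ spends $e_i(t)$ in slot $t$, it enters that slot with $B_i(t)=\sum_{\tau<t}(r_i(\tau)-e_i(\tau))$, and it must obey

$$0\le e_i(t)\le B_i(t)+r_i(t). \tag{2}$$

In particular, (2) implies $\langle e\rangle_T\le\hat r(T)$.

With energy $P$, a node can send $\mu(P)$ units of data in a slot. Flow $s$ has utility function $U_s$, and we put $U(x)\triangleq\sum_sU_s(x_s)$. The functions $\mu$ and $U_s$ are real-valued, continuous, nondecreasing and concave on $[0,\infty)$, and $\mu(0)=0$. We do not need the strict concavity and differentiability assumed in [1].

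We normalize $U_s(0)=0$. This changes no decision and shifts all utility values by the same constant. Our multiplicative lower bounds survive adding back any $U(0)\ge0$, a sign condition that is implicit in [1, Eqn. (25)].

### A. Problem Formulation

Let $x_s$ be the amount of data of flow $s$, and let $w_{ij}^d$ be the amount sent on link $(i,j)$ toward destination $d$. A pair $(x,w)\ge0$ is *balanced* if

$$\sum_j w_{ij}^d-\sum_j w_{ji}^d\ \ge\sum_{s:\,f_s=i,\ d_s=d}x_s\qquad\text{for all } d \text{ and } i\ne d. \tag{3}$$

The *load* of node $i$ is $\ell_i(w)\triangleq\sum_{j,d}w_{ij}^d$.

**Definition 1** *(Plan):* A plan of length $T$ is a nonnegative sequence $(x(t),w(t),e(t))_{t=1}^T$ such that $(\langle x\rangle_T,\langle w\rangle_T)$ is balanced and $\ell_i(w(t))\le\mu(e_i(t))$ for all $i$ and $t$.

The offline optimum $J^*(T)$ is the supremum of $U(\langle x\rangle_T)$ over all plans of length $T$ that obey (2). This is Problem **A** of [1]. There the load constraint is an equality, which gives the same value because $e_i(t)$ can be lowered until equality holds.

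For an energy vector $a\ge0$, the best utility available in one slot is

$$F(a)\triangleq\max\{U(x):\ (x,w)\text{ balanced},\ \ell_i(w)\le\mu(a_i)\text{ for all }i\}. \tag{4}$$

The feasible set is closed and contains $0$. It is bounded, since $w_{ij}^d\le\mu(a_i)$ and, by (3), $x_s\le\mu(a_{f_s})$. Hence the maximum is attained and $0\le F(a)<\infty$.

### B. The Online Scheme

Fix $0<\epsilon<1$. In slot $t$, Scheme-LB of [1] acts as follows.

- *Energy allocation*: node $i$ spends

$$e_i^{lb}(t)=\min\{(1-\epsilon)\hat r_i(t),\ B_i(t)+r_i(t)\}. \tag{5}$$

- *Routing*: the network uses a maximizer $(x^{lb}(t),w^{lb}(t))$ of (4) for $a=e^{lb}(t)$.

Its realized utility is $J(T)\triangleq U(\langle x^{lb}\rangle_T)$. An average of balanced pairs is balanced, so the scheme produces a plan that obeys (2). Therefore

$$J(T)\le J^*(T). \tag{6}$$

When we speak of a *random profile*, we assume that (1) holds almost surely with a constant vector $\bar r$, and that ties in (4) are broken measurably. The quantity called $J^{lb}(T)$ in [1] is then $\mathbb E[J(T)]$.

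## III. Energy Allocation: The Single Node Case

Rule (5) involves one node at a time, so in this section we drop the index $i$.

**Proposition 1:** If $\bar r>0$, then $e^{lb}(T)=(1-\epsilon)\hat r(T)$ for all but finitely many $T$. In particular, $e^{lb}(T)\to(1-\epsilon)\bar r$.

*Proof:* If the equality fails in slot $T$, then $e^{lb}(T)=B(T)+r(T)$, so total spending through slot $T$ equals total harvest. Hence, by (5),

$$\hat r(T)=\langle e^{lb}\rangle_T\le(1-\epsilon)\langle\hat r\rangle_T. \tag{7}$$

The left side tends to $\bar r$ and the right side to $(1-\epsilon)\bar r<\bar r$. So (7) holds for only finitely many $T$. ■

## IV. Utility Maximization: The Network Case

The upper bound, the lower bound and the gap between them all come from the following comparison.

**Proposition 2:** Let $(x,w,e)$ be a plan of length $T$ and let $0\le c\le1$. If $a\ge c\langle e\rangle_T$, then $F(a)\ge c\,U(\langle x\rangle_T)$. In particular, for every energy vector $b\ge0$,

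$$a\ge cb\quad\Longrightarrow\quad F(a)\ge cF(b). \tag{8}$$

*Proof:* The pair $(c\langle x\rangle_T,c\langle w\rangle_T)$ is balanced, because (3) is homogeneous. Its loads satisfy

$$\ell_i(c\langle w\rangle_T)\le c\,\langle\mu(e_i)\rangle_T\le\mu(c\langle e_i\rangle_T)\le\mu(a_i).$$

The middle step is Jensen's inequality, with weight $c/T$ on each $e_i(t)$ and weight $1-c$ on $0$. The pair is thus feasible in (4). Since $U$ is concave and $U(0)=0$, we get $F(a)\ge U(c\langle x\rangle_T)\ge c\,U(\langle x\rangle_T)$. For (8), take the plan of length one that spends $b$ and attains $F(b)$. ■

### A. Upper Bound

**Proposition 3:** Under (1), $\limsup_{T\to\infty}J^*(T)\le F(\bar r)$.

*Proof:* Every plan obeying (2) has $\langle e\rangle_T\le\hat r(T)$. So Proposition 2 with $c=1$ gives

$$J^*(T)\le F(\hat r(T)). \tag{9}$$

Choose a maximizer of (4) for each $a=\hat r(T)$. These maximizers form a bounded sequence. By (1) and the continuity of $\mu$, each of its limit points is feasible in (4) for $a=\bar r$. Since $U$ is continuous, $\limsup_T F(\hat r(T))\le F(\bar r)$. ■

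### B. Lower Bound

**Proposition 4:** Under (1), $\liminf_{T\to\infty}J(T)\ge F((1-\epsilon)\bar r)$. For a random profile, the same bound holds for $\mathbb E[J(T)]$.

*Proof:* Put $b=(1-\epsilon)\bar r$. Let $c(t)$ be the smallest of $1$ and the ratios $e_i^{lb}(t)/b_i$ with $b_i>0$. Then $e^{lb}(t)\ge c(t)\,b$, and $c(t)\to1$ by Proposition 1. Using in turn Jensen's inequality, the routing rule and (8),

$$J(T)\ \ge\ \langle U(x^{lb})\rangle_T\ =\ \langle F(e^{lb})\rangle_T\ \ge\ \langle c\rangle_T\,F(b). \tag{10}$$

The first claim follows because $\langle c\rangle_T\to1$. Since $0\le\langle c\rangle_T\le1$, bounded convergence gives $\mathbb E[\langle c\rangle_T]\to1$, and the second claim follows too. ■

### C. Asymptotic Optimality

**Theorem 1:** In the model of Section II, let $0<\epsilon<1$. For every replenishment profile satisfying (1),

$$(1-\epsilon)F(\bar r)\le F((1-\epsilon)\bar r)\le\liminf_{T\to\infty}J(T)\le\lim_{T\to\infty}J^*(T)=F(\bar r). \tag{11}$$

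For a random profile, (11) holds almost surely, and $\liminf_{T\to\infty}\mathbb E[J(T)]\ge F((1-\epsilon)\bar r)$.

*Proof:* By (8), Proposition 4, (6) and Proposition 3,

$$(1-\epsilon)F(\bar r)\le F((1-\epsilon)\bar r)\le\liminf_T J(T)\le\liminf_T J^*(T)\le\limsup_T J^*(T)\le F(\bar r).$$

Since $J^*(T)$ does not depend on $\epsilon$, letting $\epsilon\downarrow0$ shows that $J^*(T)\to F(\bar r)$. The claim in expectation is part of Proposition 4. ■

The result is stated in [1] in terms of two constants, which in our notation are

$$J_c^{ub}=F((1+\epsilon)\bar r),\qquad J_c^{lb}=F((1-\epsilon)^2\bar r).$$

**Corollary 1** *(Propositions 3–5 of [1]):* Under the assumptions of Theorem 1:

(a) $\limsup_T J^*(T)\le J_c^{ub}$.

(b) $\liminf_T J^*(T)\ge\liminf_T J(T)\ge J_c^{lb}$. For a random profile, also $\liminf_T\mathbb E[J^*(T)]\ge\liminf_T\mathbb E[J(T)]\ge J_c^{lb}$.

(c) $(1-\epsilon)^3J_c^{ub}\le J_c^{lb}\le J_c^{ub}$, and $J_c^{ub}-J_c^{lb}\le3\epsilon F(\bar r)$, which tends to $0$ with $\epsilon$.

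*Proof:* By (8) with $c=1$, the function $F$ is nondecreasing. So $J_c^{lb}\le J_c^{ub}$, and (a) and (b) follow from Theorem 1 and (6). The first inequality in (c) is (8), since $(1-\epsilon)^2\ge(1-\epsilon)^3(1+\epsilon)$. Finally, (8) gives $J_c^{ub}\le(1+\epsilon)F(\bar r)$ and $J_c^{lb}\ge(1-\epsilon)^2F(\bar r)$, and subtracting bounds the gap. ■

*Comment:* If all $\bar r_i>0$, which the strict inequalities in [1, Eqn. (10)] tacitly require, then optimality follows from Propositions 1 and 2 without computing any limit of $J^*(T)$. Fix $0<c<1-\epsilon$. By Proposition 1 and (1), there is an integer $t_0$ such that $e^{lb}(t)\ge c\,\hat r(T)$ for all $t,T>t_0$. Proposition 2 then gives $F(e^{lb}(t))\ge cJ^*(T)$. In other words, in every late slot the scheme could imitate a scaled average of the offline optimum. Averaging over $t$ as in (10) yields

$$J(T)\ge c\,(1-t_0/T)\,J^*(T)\qquad\text{for all }T>t_0 .$$

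## V. Conclusion

We have reproved the asymptotic optimality of the scheme of Chen, Sinha, Shroff and Joo for interference-free networks with unlimited batteries and finite mean harvests. The battery is handled by the single inequality (7), and the network by the single feasibility check in Proposition 2. Both are statements about one sample path, and probability enters only when expectations are taken in (10).

## Appendix A
## The Case $\epsilon=0$

The result of [1] concerns $\epsilon>0$, but a few more lines remove the parameter. For stationary ergodic harvests, spending at the full mean rate is treated in [5], which also suggests estimating the mean by a running average. We use the standard queueing device of looking back to the last empty slot [6].

**Proposition 5:** Theorem 1 also holds when (5) is run with $\epsilon=0$. In that case $J(T)\to F(\bar r)$ for every profile satisfying (1).

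*Proof:* The limit of $J^*(T)$ is already known, and (6) and (10) remain valid. So it suffices to show that $\langle c\rangle_T\to1$.

Fix a node and drop its index. Put

$$D(T)=\sum_{t\le T}\big(\hat r(t)-e^{lb}(t)\big),\qquad g(T)=\sum_{t\le T}\big(\hat r(t)-r(t)\big).$$

By (1), $g(T)=o(T)$. The terms of $D(T)$ are nonnegative. If one of them is positive, let $n\le T$ be the last such slot. The battery is emptied in slot $n$, so $D(T)=D(n)=g(n)$. In all cases, therefore, $0\le D(T)\le\max_{n\le T}|g(n)|=o(T)$, and

$$\langle|e^{lb}-\bar r|\rangle_T\le D(T)/T+\langle|\hat r-\bar r|\rangle_T\to0 .$$

This holds at every node, and $0\le1-c(t)\le\sum_{i:\bar r_i>0}|e_i^{lb}(t)-\bar r_i|/\bar r_i$. Hence $\langle c\rangle_T\to1$. ■

## Appendix B
## Expectations in Proposition 4 of [1]

In [1], the inequality $\liminf_T J^*(T)\ge\liminf_T J^{lb}(T)$ is deduced from the feasibility of the scheme, that is, from (6). Corollary 1(b) proves it with both sides taken on a sample path, and with both sides taken in expectation.

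One could instead compare the sample-path value $J^*(T)$ with the expectation $\mathbb E[J(T)]$. If harvests are bounded by a constant, this version also holds almost surely. Indeed, $J^*(T)$ is then uniformly bounded by (9), so $\mathbb E[J(T)]\le\mathbb E[J^*(T)]\to F(\bar r)=\lim_TJ^*(T)$.

Under (1) alone, the mixed version is false. Take one flow on one link, with $\mu(y)=U(y)=\sqrt{1+y}-1$. Let each node harvest $Z$ in slot $1$ and one unit in every later slot, where $Z\ge0$ is finite and $\mathbb E[Z^{1/4}]=\infty$. Then (1) holds and $J^*(T)$ has a finite limit. However, $J(T)\ge U\big(\mu((1-\epsilon)Z)/T\big)$, so $\mathbb E[J(T)]=\infty$ for every $T$.
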